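# On the memory required for drift-free directional forgetting in adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly how much memory directional forgetting requires when the excited subspace can move and the data contain bounded disturbances. The estimators considered start from an initial finite-excitation estimate, update their memory linearly in the measurements with regressor-dependent coefficients, and use an arbitrary static readout. Only measurement-dependent states are counted. The estimation error must be at most proportional to the disturbance for every bounded regressor. The estimator must also recover from parameter changes in any subspace to which the regressor becomes confined and in which it is persistently exciting at a prescribed level, whatever the excitation window. For $p$ parameters, of which at most $s$ are nonzero, the least number of states is shown to be $\sum_{q=1}^{p}\min\{q,2s\}$. Without sparsity this is $p(p+1)/2$, whereas a standard memory regressor extension (MRE) stores $p$ such states. MREs with regressor-driven forgetting and a uniformly bounded, uniformly positive definite memory regressor are shown to admit residuals that grow like $\sqrt t$. An estimator of least order is constructed, and for fully actuated systems it yields closed-loop error bounds with no excitation condition beyond the initial one.

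## I. Introduction

Memory regressor extension (MRE) and concurrent learning replace persistent excitation (PE) with finite excitation (FE) by storing past data [2]–[4]. Stored data become obsolete when the parameters change, so some must be forgotten. Directional forgetting discounts them only along directions in which new data arrive [5]–[8]. Its usual design criterion is that the memory regressor (MR), or information matrix, remain bounded and uniformly positive definite. Lai and Bernstein [8] obtain explicit bounds of this kind without PE.

Bounds on the effect of disturbances have required more. The robustness theorem for generalized forgetting in [9] assumes PE. Ogri et al. [1] combine directional forgetting with $\ell_1$ regularization and bound the residual caused by approximation errors. They assume that, after an FE interval, the regressor stays in one fixed subspace and is PE there. Manchola et al. [10] treat parameter jumps in Euler–Lagrange systems under the same excitation condition. When the operating regime changes, however, the excited subspace changes with it.

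Small disturbances are known to cause parameter drift in gradient algorithms [11], and Tsakalis [12] derived worst-case bursting bounds for a wide class of estimators without sufficient excitation. The classical remedies [13] each have a cost. Leakage introduces bias, a dead zone needs a disturbance bound, and projection bounds the error only by the size of the parameter set. The $\mu$-modification [14] restricts leakage to the complement of an estimated PE subspace. None of these results relates drift to the amount of memory. Exact state dimensions are known for reproducing ridge regression [15], a task that involves neither forgetting nor disturbance rejection.

This paper determines the memory at which alertness and freedom from drift become compatible. We consider estimators whose memory is linear in the measurements, and we count the states that depend on the measurements. When the excitation window is unknown, each dimension $q$ in which alertness is required costs exactly $\min\{q,2s\}$ states, and these costs add (Theorem 4). Without sparsity, $p$ states suffice if the estimator need only react to full excitation. Reacting in all subspaces takes $2p-1$ states if a sufficiently long excitation window is fixed in advance (Theorem 5), and $p(p+1)/2$ states otherwise. In particular, no regressor-driven choice of forgetting matrix makes a standard MRE both drift-free and alert in proper subspaces.

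The lower bound is proved by constructing, in nested subspaces, measurements that leave no trace in the memory. The matching estimator keeps one register for each dimension. Its ingredients have precedents: forgetting regulated by the smallest eigenvalue [16], truncated updates of the singular value decomposition [17], determinant arguments for row selection [18], and recovery of $s$-sparse vectors from $2s$ measurements [19]. To our knowledge, the lower bounds and the guarantees of the resulting estimator are new.

## II. Problem Formulation

As in [1], consider the system
$$\dot x=\Phi(x)\theta+g(x)u+\epsilon(x),\tag{1}$$
where $x\in\mathbb R^n$, the dictionary $\Phi(x)\in\mathbb R^{n\times p}$ and the matrix $g$ are known, and $p\ge2$. The unknown parameter belongs to the set $\Sigma_s$ of vectors in $\mathbb R^p$ with at most $s\geq 1$ nonzero entries. The choice $s=p$ imposes no sparsity.

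**Assumption 1.** The functions $\Phi$, $g$, and $\epsilon$ are locally Lipschitz. On a compact set $\mathbb X$, $g$ has full row rank, $\|\Phi\|\le\overline\Phi$ for a known $\overline\Phi>0$, and $\|\epsilon\|\le\bar\epsilon$.

### A. Sampled Regression Equation

Fix $h>0$ and $N_0\in\mathbb N$, and let $t_k=(N_0+k)h$. Following [4], define for $k\ge1$
$$Y_k=\frac1{h\overline\Phi}\int_{t_k-h}^{t_k}\Phi(x)\,dt,\qquad y_k=\frac1{h\overline\Phi}\Big(x(t_k)-x(t_k-h)-\int_{t_k-h}^{t_k}g(x)u\,dt\Big).$$
While $x$ remains in $\mathbb X$,
$$y_k=Y_k\theta+d_k,\qquad\|Y_k\|\le1,\tag{2}$$
with $\|d_k\|\le\bar\epsilon/\overline\Phi$. Let $Y^0_1,\dots,Y^0_{N_0}$ be the regressors formed in the same way from the $N_0$ windows in $[0,t_0]$.

**Assumption 2 (FE).** For some $\alpha\in(0,1]$, $\sum_j (Y_j^{0})^\top Y_j^0\succeq N_0\alpha^2I_p$.

The least-squares estimate from these initial windows has the form $y_0=\theta+d_0$ with $\|d_0\|\le\bar\epsilon/(\alpha\overline\Phi)$. We treat it as sample $0$ of (2), with $Y_0=I_p$.

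Sections III–V concern (2) alone, with arbitrary regressors $Y_k\in\mathbb R^{n\times p}$, $k\geq1$, of norm at most one. Intervals of indices consist of integers. We write $Y\theta$ for the sequence $(Y_k\theta)$ and set $\|d\|_I=\max_{k\in I}\|d_k\|$, which is zero if $I$ is empty. The subscript is omitted when $I$ is the whole domain of the sequence. The orthogonal projector onto a subspace $V$ is $P_V$.

### B. Drift and Alertness

**Definition 1.** An *estimator of order $m$* is a recursion
$$z_k=F_kz_{k-1}+G_ky_k\in\mathbb R^m,\qquad z_{-1}=0,\qquad\hat\theta_k=H_k(z_k),\tag{3}$$
where the matrices $F_k,G_k$ and the possibly nonlinear readout $H_k$ are arbitrary functions of $(Y_1,\dots,Y_k)$.

Quantities computed from the regressor alone, such as the MR, are not counted. Thus, recursive least squares with regressor-driven forgetting has order $p$. So does the minimizer of an $\ell_1$-regularized MRE cost.

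Fix an excitation level $\gamma\in(0,1)$.

**Definition 2.** An interval $I$ *excites* $V$ if $\max_{j\in I}\|Y_jv\|\ge\gamma\|v\|$ for all $v\in V$. An interval $(a,k]$ with $a\geq0$ is a *$(V,T)$-run* if the rows of $Y_j$ lie in $V$ for all $j\in(a,k]$ and every $T$ consecutive indices in $(a,k]$ excite $V$.

The usual condition $\sum_{j\in I}Y_j^\top Y_j\succeq|I|\gamma^2P_V$ implies that $I$ excites $V$. A run is therefore a sampled version of the subspace PE condition of [1], imposed on a finite interval only.

**Definition 3.** An estimator is *drift-free with gain $C$* if, for all regressors, all measurements $y$, all $k\geq0$, and all $\theta\in\Sigma_s$, the sequence $d=y-Y\theta$ satisfies
$$\|\hat\theta_k-\theta\|\le C\|d\|_{[0,k]}.\tag{4}$$
Such an estimator is *alert in dimension $q$ with window $T$* if there is a nonincreasing function $\beta_T$, tending to zero, such that
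$$\|P_V(\hat\theta_k-\theta)\|\le\beta_T(k-a)\|d\|_{[0,a]}+C\|d\|_{(a,k]}\tag{5}$$
whenever $(a,k]$ is a $(V,T)$-run with $\dim V=q$. It is *alert in dimension $q$* if this holds for every $T$.

**Remark 1.** A switch from $\theta'$ to $\theta$ after index $a$ contributes $Y_j(\theta'-\theta)$ to $d_j$ for $j\le a$. Hence, (5) says that the old parameter is forgotten in the excited subspace. For a linear readout, the last term of (5) follows from (4) by superposition. Allowing every $T$ means that the designer need not know how long a direction may remain unexcited.

Let $Q=\{q_1<\dots<q_J=p\}$ be a set of positive dimensions. The objective is to find the least order of a drift-free estimator that is alert in each dimension in $Q$. Define
$$m_j=\sum_{l=1}^j\min\{q_l,2s\},\qquad m_0=q_0=0.$$

## III. Drift in Low-Order Forgetting Schemes

For given regressors, call a measurement sequence on $[0,k]$ *null* if it produces $z_k=0$. Null sequences form a vector space. A null sequence remains null when extended by zeros, however the regressor continues. The following theorem presents the basic mechanism of drift.

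**Theorem 1.** *Consider an estimator with a linear readout for which $y=Y\theta$ gives $\hat\theta_k=\theta$ for all $k$ and all $\theta\in\mathbb R^p$. Let $1\le q<p$, $T\geq1$, and $0\le\eta<1$. Suppose that, for every $q$-dimensional $V$, every regressor history $Y_1,\dots,Y_a$ has a continuation of length $T$ with rows in $V$ such that*
$$\|P_V(\hat\theta_{a+T}-v')\|\le\eta\|v-v'\|\tag{6}$$
*whenever $y=Yv$ on $[0,a]$ and $y=Yv'$ on $(a,a+T]$. If $m<p+q$, then for every $\bar d>0$ there are a regressor and a disturbance, with $d_0=0$ and $\|d_k\|\le\bar d$, such that for every constant $\theta$,*
$$\|\hat\theta_{iT}-\theta\|\ge(1-\eta)\,\bar d\sqrt i,\qquad i=1,2,\dots$$

*Proof.* Set $\psi_0=0$. At stage $i$, select a $q$-dimensional subspace $V_i\subseteq\psi_{i-1}^\perp$ and use the corresponding continuation on $((i-1)T,iT]$. For the measurements in (6), the linear map $(v,v')\mapsto z_{iT}$ from $\mathbb R^p\times V_i$ to $\mathbb R^m$ has a nonzero kernel element $(v_i,v_i')$.

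The resulting estimate is zero, so (6) gives $\|v_i'\|\le\eta\|v_i-v_i'\|$. In particular, $v_i\ne v_i'$. Scale the pair so that $\|v_i-v_i'\|=\bar d$ and $v_i^\top\psi_{i-1}\ge0$, and set $\psi_i=\psi_{i-1}+v_i$. Then $\|v_i\|\ge(1-\eta)\bar d$, and hence $\|\psi_i\|^2\ge i(1-\eta)^2\bar d^2$.

Define $d_0=0$ and $d=Y(v_l'-v_l)$ on stage $l$. Since $Y\psi_{l-1}=0$ on that stage, the sum of the first $i\ge l$ null sequences, extended by zeros, equals there
$$Yv_l'+Y(\psi_i-\psi_l)=Y\psi_i+d.$$
At index $0$ the sum equals $\psi_i$. Thus $Y\psi_i+d$ is null on $[0,iT]$. By linearity, the measurements $Y\theta+d$ give $\hat\theta_{iT}=\theta-\psi_i$. ∎

Now consider a continuous-time MRE for $u_f=Y_f\theta+d_f$, with time measured from the end of the FE interval:
$$\dot{\mathcal Y}=Y_f^\top Y_f-B(t)\mathcal Y,\qquad\dot{\mathcal U}=Y_f^\top u_f-B(t)\mathcal U.\tag{7}$$
Here $\mathcal Y(0)\succ0$ is fixed, and the forgetting matrix $B$ is locally bounded and determined causally by $Y_f$. The residual is $\mathcal E=\mathcal U-\mathcal Y\theta$. Call a regressor value *elementary* if its first row is a unit vector $\phi^\top$ and its other rows vanish.

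**Corollary 1.** *Suppose that there are constants $\overline y\geq\underline y>0$ such that $\underline yI_p\preceq\mathcal Y(t)\preceq\overline yI_p$ for all piecewise constant elementary regressors. Then, for every $\bar d>0$, there are such a regressor and a disturbance with $\|d_f\|\le\bar d$ for which $\mathcal E(0)=0$ implies*
$$\|\mathcal E(i\overline y)\|\ge(1-e^{-1})\,\underline y\,\bar d\sqrt i,\qquad i=1,2,\dots$$

*Proof.* The vector $\xi=\mathcal Y^{-1}\mathcal U$ satisfies $\dot\xi=\mathcal Y^{-1}Y_f^\top(u_f-Y_f\xi)$. Set $\xi(0)=y_0$ and hold $(Y_f,u_f)=(Y_k,y_k)$ on successive intervals of length $\overline y$. On elementary regressors, $\hat\theta_k=\xi(k\overline y)$ is then a linear estimator of order $p$ that reproduces constant parameters.

When $u_f=Y_fv'$, the scalar $\phi^\top(\xi-v')$ decays at the rate $\phi^\top\mathcal Y^{-1}\phi\ge1/\overline y$. Hence (6) holds with $q=T=1$ and $\eta=e^{-1}$, and the proof of Theorem 1 uses only elementary regressors. Finally, $\mathcal E=\mathcal Y(\xi-\theta)$. ∎

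**Example 1 (Variable-rate directional forgetting).** In [1], $B=\beta\mathcal YY_f^\top Y_f/\operatorname{tr}(Y_f\mathcal YY_f^\top)$, where $0\le\beta\le\beta_{\max}$, and $\beta=\beta_{\max}$ when $\lambda_{\max}(\mathcal Y)\ge\overline y_2$. For an elementary regressor, an extreme eigenvalue $\lambda$ of $\mathcal Y$ with unit eigenvector $w$ satisfies, almost everywhere,
$$\dot\lambda=(\phi^\top w)^2\Big(1-\frac{\beta\lambda^2}{\phi^\top\mathcal Y\phi}\Big).$$
Therefore $\lambda_{\min}$ cannot decrease while it is below $1/\beta_{\max}$, and $\lambda_{\max}$ cannot increase while it is above $\max\{\overline y_2,1/\beta_{\max}\}$. Corollary 1 applies. The MR stays well conditioned while the residual is unbounded, so the residual bound of [1] does not extend to arbitrary bounded regression signals.

## IV. Lower Bound on the Memory Order

Throughout this section, the estimator is drift-free with gain $C$ and alert in each dimension in $Q$. Its readout is arbitrary. The bound rests on three lemmas.

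**Lemma 1.** *Let $\psi\in\Sigma_{2s}$, and let $Y\psi+d$ be null on $[0,k]$. Then $\|\psi\|\le C\|d\|_{[0,k]}$. If $(a,k]$ is a $(V,T)$-run with $\dim V\in Q$, then also*
$$\|P_V\psi\|\le\beta_T(k-a)\|d\|_{[0,a]}+C\|d\|_{(a,k]}.$$

*Proof.* Write $\psi=\theta-\theta'$ with $\theta,\theta'\in\Sigma_s$. The measurements $Y\theta'$ and $Y\theta+d$ produce the same state, and hence the same estimate. By (4), this estimate is $\theta'$. Apply (4) and (5) to $Y\theta+d$. ∎

**Lemma 2.** *For every $q$-dimensional subspace $V$, there is a coordinate subspace $E$ of dimension $\min\{q,2s\}$ such that $\|P_Vv\|\ge c_0\|v\|$ on $E$, where $c_0=2^{-p/2}$.*

*Proof.* Let the rows of $W\in\mathbb R^{q\times p}$ be an orthonormal basis of $V$. By the Cauchy–Binet formula, the squared maximal minors of $W$ sum to one. Some $q\times q$ submatrix therefore has determinant at least $c_0$ in magnitude. Its singular values are at most one, so each is at least $c_0$. Retain $\min\{q,2s\}$ of its columns. ∎

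Since $\gamma<1$, there is $T_0=T_0(p,\gamma)$ such that every nonzero subspace $V$ is excited by $T_0$ elementary regressors with rows in $V$. It suffices to list a $(1-\gamma)$-net of the unit sphere of $V$, with repetitions if needed.

The next lemma is the main step. It shows that a regressor confined to a $q_j$-dimensional subspace can force the estimator to store $m_j$ dimensions of new data that small changes in old data cannot cancel.

**Lemma 3.** *For $j=0,\dots,J-1$, there are constants $\kappa_j\ge1$ and $L_j\geq0$ with the following property. For every regressor history $Y_1,\dots,Y_a$ and every subspace $V$ with $\dim V\ge q_j$, there exist*

- *a continuation on an interval $(a,a']$, $a'\le a+L_j$, with rows in $V$, and*
- *an $m_j$-dimensional space $\mathcal F$ of measurement sequences on $(a,a']$,*

*such that for every sequence $w$ on $[0,a]$ and every $f\in\mathcal F$,*
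$$(w,f)\text{ is null}\quad\Longrightarrow\quad\|f\|\le\kappa_j\|w\|.\tag{8}$$

*Proof.* For $j=0$, take $a'=a$, $\mathcal F=\{0\}$, $\kappa_0=1$, and $L_0=0$. Suppose that the claim holds for $j-1$, and write $\kappa=\kappa_{j-1}$. Select, in order, an integer
$$N>\big(1+2C(\kappa+1)/c_0\big)^2,\tag{9}$$
the window $T=T_0+NL_{j-1}$, and an integer $\ell\ge T_0$ with $\beta_T(\ell)\le c_0/2$. Set $\kappa_j=N\kappa$ and $L_j=\ell+NL_{j-1}$. These constants depend on neither the history nor $V$. By shrinking $V$, assume that $\dim V=q_j$, and let $E$ be given by Lemma 2.

On $(a,a_0]$, where $a_0=a+\ell$, periodically repeat $T_0$ regressors with rows in $V$ that excite $V$. Any further continuation with rows in $V$ and length at most $NL_{j-1}$ gives a $(V,T)$-run starting at $a$, because each window of length $T$ contains a full period.

Set $\psi_0=0$ and perform the following stages for $i=1,\dots,N$. Apply the induction hypothesis at index $a_{i-1}$ to $V\cap\psi_{i-1}^\perp$, whose dimension is at least $q_j-1\ge q_{j-1}$. This gives a continuation on $(a_{i-1},a_i]$ and a space $\mathcal F_i$. Define
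$$\mathcal G_i=\big\{\big(Yv|_{(a,a_{i-1}]},\,f\big):v\in E,\ f\in\mathcal F_i\big\}.$$
Since $\|Yv\|_{(a,a_0]}\ge\gamma c_0\|v\|$ on $E$, the space $\mathcal G_i$ has dimension $m_j$. If it satisfies (8), stop and take $a'=a_i$ and $\mathcal F=\mathcal G_i$.

Otherwise, there is a null sequence $y^{(i)}=(w_i,Yv_i,f_i)$, with $v_i\in E$ and $f_i\in\mathcal F_i$, such that
$$\max\{\|v_i\|,\|f_i\|\}>N\kappa\|w_i\|.$$
The induction hypothesis gives $\|f_i\|\le\kappa\max\{\|w_i\|,\|v_i\|\}$. Together, these inequalities imply $\|v_i\|>N\|w_i\|$. We may therefore scale $y^{(i)}$ so that
$$\|v_i\|=1,\qquad v_i^\top\psi_{i-1}\ge0,\qquad\|w_i\|<1/N,\qquad\|f_i\|\le\kappa.$$
Set $\psi_i=\psi_{i-1}+v_i$ and proceed to the next stage.

Suppose that none of the $N$ stages stops. Then $\psi_N\in E\subseteq\Sigma_{2s}$ and $\|\psi_N\|\ge\sqrt N$. Extend the $y^{(i)}$ by zeros and write their sum, which is null, as $Y\psi_N+d$. On $[0,a]$, we have $\|d\|\le1+\|\psi_N\|$. On $(a,a_0]$, we have $d=0$. On stage $i$, where $Y\psi_{i-1}=0$,
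$$d=f_i+Y(\psi_N-\psi_i)-Y\psi_N=f_i-Yv_i.\tag{10}$$
Hence $\|d\|_{(a,a_N]}\le\kappa+1$. Lemmas 1 and 2 yield
$$c_0\|\psi_N\|\le\frac{c_0}2\big(1+\|\psi_N\|\big)+C(\kappa+1).$$
Thus $\sqrt N\le1+2C(\kappa+1)/c_0$, which contradicts (9). ∎

**Theorem 2.** *Every drift-free estimator of the form (3) that is alert in each dimension in $Q$ has order at least $m_J$.*

*Proof.* Suppose that $m<m_J$. Let $E$ be a coordinate subspace of dimension $\min\{p,2s\}$, and set $a_0=0$ and $\psi_0=0$. At stage $i$, apply Lemma 3 with $j=J-1$ and $V=\psi_{i-1}^\perp$ to obtain $(a_{i-1},a_i]$ and $\mathcal F_i$.

Since $Y_0=I_p$, the sequences $(Yv|_{[0,a_{i-1}]},f)$ with $v\in E$ and $f\in\mathcal F_i$ form a space of dimension $m_J>m$. This space contains a nonzero null sequence $(Yv_i,f_i)$. By (8), $\|f_i\|\le\kappa_{J-1}\|v_i\|$, so $v_i\ne0$. Scale the sequence so that $\|v_i\|=1$ and $v_i^\top\psi_{i-1}\ge0$, and set $\psi_i=\psi_{i-1}+v_i$.

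The sum of the first $N$ null sequences is $Y\psi_N+d$, where $d_0=0$ and $d$ is given by (10) on each stage. Lemma 1 gives $\sqrt N\le C(\kappa_{J-1}+1)$ for every $N$, a contradiction. ∎

**Remark 2.** For $s=p$, Theorem 2 also covers nonlinear recursions $z_k=f_k(z_{k-1},y_k)$, provided that, for every regressor, $f_k$ and $H_k$ are differentiable along the response to $y=0$. Replace $(\theta,y)$ by $(\varepsilon\theta,\varepsilon y)$ in (4) and (5), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The linearization satisfies the same inequalities and has the same order.

## V. Drift-Free Directional Forgetting

This section constructs an estimator of order $m_J$ from components of the following type.

**Definition 4.** A *$q$-register with constant $c\ge1$* is an estimator with output $\vartheta_k$, together with a rank-$q$ orthogonal projector $P_k$ determined by $(Y_1,\dots,Y_k)$, that has two properties. First, for all $\theta\in\Sigma_s$ and $d=y-Y\theta$,
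$$\|P_k(\vartheta_k-\theta)\|\le c\|d\|_{[0,k]}.\tag{11}$$
Second, if the rows of the regressor on $(a,k]$ lie in $V$, $\dim V\ge q$, and $(a,k]$ contains $N$ disjoint intervals that excite $V$, then
$$\|P_k(\vartheta_k-\theta)\|\le c^22^{-N/q}\|d\|_{[0,a]}+c\|d\|_{(a,k]},\tag{12}$$
$$\|P_k(I-P_V)\|\le c^22^{-N/q}.\tag{13}$$

Both registers below maintain an orthogonal projector $\Pi$ of rank $q-1$ and change only when they accept a sample. Sample $k\ge1$ is *accepted* if $\|Y_k(I-\Pi)\|\ge\gamma$. In that case, select a unit vector $w$ such that $\phi=Y_k^\top w$ satisfies $\|(I-\Pi)\phi\|\ge\gamma$. Append the resulting row to the stored matrix $A$ and the stored vector $b$:
$$\bar A=\begin{bmatrix}A\\ \phi^\top\end{bmatrix},\qquad\bar b=\begin{bmatrix}b\\ w^\top y_k\end{bmatrix}.\tag{14}$$
All selections in the updates are made from the regressor alone, so only $b$ counts toward the order.

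Every interval that excites a subspace $V$ with $\dim V\ge q$ contains an acceptance. Otherwise $\Pi$ would be constant on it, and a unit vector $v\in V\cap\ker\Pi$ would satisfy $\|Y_jv\|\le\|Y_j(I-\Pi)\|<\gamma$ throughout.

### A. Rank-Truncated Registers

Let $\sigma=\gamma/2$, and initialize $A=\sigma[I_q\ \ 0]\in\mathbb R^{q\times p}$ and $b=Ay_0$. Let $\Pi$ project onto the $q-1$ leading right singular vectors of $A$. At an acceptance, let the rows of $\Omega$ be the $q$ leading left singular vectors of $\bar A$, and update
$$(A,b)\leftarrow\mu\,\Omega\,(\bar A,\bar b),\qquad\mu=\sigma/\sigma_q(\bar A),\tag{15}$$
where $\sigma_q$ denotes the $q$th largest singular value. Thus $\sigma_q(A)=\sigma$ at all times, and $\mu\le1$. The outputs are $\vartheta=A^+b$ and $P=A^+A$.

**Lemma 4.** *Let $\Lambda=3+2\log_2(1/\gamma)$. For every $s$, the update (15) defines a $q$-register of order $q$ with $c=2\sqrt{q\Lambda}/\gamma$.*

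*Proof.* Index quantities by the number $i$ of acceptances, and let $D_i=\det(A_iA_i^\top)$. At an acceptance,
$$\bar A^\top\bar A\succeq\Pi A^\top A\Pi+\phi\phi^\top.$$
The right-hand side has rank $q$. The product of its nonzero eigenvalues is the Gram determinant
$$\sigma_1^2(A)\cdots\sigma_{q-1}^2(A)\,\|(I-\Pi)\phi\|^2\ge\frac{\gamma^2}{\sigma^2}D_{i-1}=4D_{i-1}.$$
Monotonicity of eigenvalues gives $D_i\ge4\mu_i^{2q}D_{i-1}$.

Define $\pi_{l,i}=\prod_{j=l+1}^i\mu_j^2$, $S_0=q\sigma^2$, and $S_i=\mu_i^2(S_{i-1}+1)$. Then $q\sigma^2\le\|A_i\|_F^2\le S_i$. With $\chi=S_i/q$, the arithmetic–geometric mean inequality gives $D_i\le\chi^q$. Since $D_l\ge\sigma^{2q}$,
$$\pi_{l,i}\le\min\{1,\ \chi\sigma^{-2}4^{-(i-l)/q}\}.\tag{16}$$
Using $S_i=\pi_{0,i}S_0+\sum_{l<i}\pi_{l,i}$ and bounding the sum by an integral,
$$\chi\le\sigma^2+\frac{1+\ln(\chi/\sigma^2)}{\ln4}.$$
Since $1+\ln\chi\le\chi/2+\ln2$, it follows that $\chi\le0.4\chi+1.75+\log_2(1/\gamma)$. Therefore $S_i\le q\Lambda$ for all $i$.

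The residual $r=b-A\theta$ satisfies $\|r_0\|^2\le S_0\|d_0\|^2$. If sample $k$ is the $i$th to be accepted, then $\|r_i\|^2\le\mu_i^2(\|r_{i-1}\|^2+\|d_k\|^2)$. Hence $\|r\|^2\le q\Lambda\|d\|^2_{[0,k]}$ at index $k$. Since $P(\vartheta-\theta)=A^+r$ and $\|A^+\|=1/\sigma$, this proves (11).

Under the hypotheses of (12), let $l$ and $i$ count the acceptances up to indices $a$ and $k$. Then $i-l\ge N$, and (16) gives $\sqrt{\pi_{l,i}}\le c\,2^{-N/q}$. The same recursion, and the fact that the new rows lie in $V$, give
$$\|r_i\|^2\le q\Lambda\big(\pi_{l,i}\|d\|_{[0,a]}^2+\|d\|_{(a,k]}^2\big),\qquad\|A_i(I-P_V)\|^2\le q\Lambda\,\pi_{l,i}.$$
Taking square roots and multiplying by $\|A^+\|$ proves (12) and (13). ∎

### B. Sparse Registers

Let $q>2s$. The register keeps the last $q$ accepted rows $\phi^\top$, without their measurements, as the rows of a matrix $R$. The projector $P$ corresponds to the span of these rows, and $\Pi$ to the span of the newest $q-1$.

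The measurements are stored in a sketch $A\in\mathbb R^{2s\times p}$, $b\in\mathbb R^{2s}$. At an acceptance, select a unit vector $\omega\in\mathbb R^{2s+1}$ whose distance from $\bar AE$ is at least $c_1$ for every coordinate subspace $E$ of dimension $2s$. This is possible for some $c_1=c_1(p,s)\in(0,1)$. Indeed, each $\bar AE$ lies in a hyperplane, and sufficiently thin neighborhoods of $\binom p{2s}$ hyperplanes have too little measure to cover the sphere.

Let the rows of $\Omega$ be an orthonormal basis of $\omega^\perp$, and update
$$(A,b)\leftarrow\tfrac12\,\Omega\,(\bar A,\bar b).\tag{17}$$
At index $0$, start from $A=0$ and $b=0$, and accept the first $q$ coordinate vectors in turn, with the corresponding entries of $y_0$. The output $\vartheta$ is a minimizer of $\|b-A\vartheta\|$ over $\Sigma_s$.

**Lemma 5.** *The update (17) defines a $q$-register of order $2s$ with $c=2\big(2\sqrt q/(c_1\gamma)\big)^q$.*

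*Proof.* Each row of $R$ is at distance at least $\gamma$ from the span of the older rows of $R$. Thus $\det(RR^\top)\ge\gamma^{2q}$. Since $\|R\|\le\sqrt q$, we have $\sigma_q(R)\ge(\gamma/\sqrt q)^q$.

For $v\in\Sigma_{2s}$, the choice of $\omega$ gives
$$\|\Omega\bar Av\|^2=\|\bar Av\|^2-(\omega^\top\bar Av)^2\ge c_1^2\big(\|Av\|^2+(\phi^\top v)^2\big).$$
Iterating over the last $q$ acceptances yields
$$\|Av\|\ge(c_1/2)^q\|Rv\|\ge(2/c)\|Pv\|.$$
With $r=b-A\theta$, optimality of $\vartheta$ gives $\|A(\vartheta-\theta)\|\le2\|r\|$. Therefore $\|P(\vartheta-\theta)\|\le c\|r\|$.

Each acceptance replaces $\|r\|$ by at most $(\|r\|+\|d_k\|)/2$. Hence $\|r\|\le\|d\|_{[0,k]}$, and after at least $N$ acceptances in $(a,k]$, $\|r\|\le2^{-N}\|d\|_{[0,a]}+\|d\|_{(a,k]}$. This proves (11) and (12). If $N\ge q$, all rows of $R$ lie in $V$ and the left-hand side of (13) vanishes. If $N<q$, its right-hand side is at least one. ∎

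### C. Update Law and Least Order

For each $q_j\in Q$, run a $q_j$-register with outputs $(\vartheta^{(j)},P^{(j)})$ and constant $c^{(j)}$. At each index, compute
$$\hat\theta^{(J)}=\vartheta^{(J)},\qquad\hat\theta^{(j)}=(I-P^{(j)})\hat\theta^{(j+1)}+P^{(j)}\vartheta^{(j)},\quad j=J-1,\dots,1,\tag{18}$$
and set $\hat\theta_k=\hat\theta^{(1)}$. The corrections in (18) are never written back into the registers, so they cannot accumulate as in Theorem 1.

**Theorem 3.** *The estimator (18) is drift-free with gain $C=\big(\sum_j(c^{(j)})^2\big)^{1/2}$. If the rows of the regressor on $(a,k]$ lie in $V$, $\dim V\in Q$, and $(a,k]$ contains $N$ disjoint intervals that excite $V$, then*
$$\|P_V(\hat\theta_k-\theta)\|\le2pC^3\,2^{-N/p}\|d\|_{[0,a]}+C\|d\|_{(a,k]}.\tag{19}$$
*If every register uses (15), then the readout is linear, the order is $m=\sum_jq_j$, and $C=2\sqrt{m\Lambda}/\gamma$.*

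*Proof.* Let $\delta_j=\hat\theta^{(j)}-\theta$, $\delta_{J+1}=0$, and $\rho_j=P^{(j)}(\vartheta^{(j)}-\theta)$. Since $P^{(J)}=I$, for all $j\le J$,
$$\delta_j=(I-P^{(j)})\delta_{j+1}+\rho_j.\tag{20}$$
The two terms are orthogonal. Hence $\|\delta_j\|^2\le\sum_{l\ge j}\|\rho_l\|^2\le C^2\|d\|_{[0,k]}^2$, which proves (4).

If $\|d\|_{(a,k]}\ge\|d\|_{[0,a]}$, then (19) follows from (4). Assume the reverse inequality, let $\dim V=q_j$, and put $\tau=C^22^{-N/p}$. By (20), $\delta_1=M\delta_{j+1}+\delta'$, where $M=(I-P^{(1)})\cdots(I-P^{(j)})$ and $\delta'$ is obtained by starting (20) from zero at level $j+1$. Orthogonality, (12), and Minkowski's inequality give
$$\|\delta'\|\le\Big(\sum_{l\le j}\|\rho_l\|^2\Big)^{1/2}\le\tau\|d\|_{[0,a]}+C\|d\|_{(a,k]}.$$

The projectors $P^{(j)}$ and $P_V$ have equal rank. Therefore $\|P_V(I-P^{(j)})\|$ and $\|P^{(j)}(I-P_V)\|$ both equal the sine of the largest principal angle between their ranges, which is at most $\tau$ by (13). For $l<j$, the identity
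$$P_V(I-P^{(l)})=P_V(I-P^{(l)})P_V-P_VP^{(l)}(I-P_V)$$
and (13) give $\|P_V(I-P^{(l)})v\|\le\|P_Vv\|+\tau\|v\|$. Consequently, $\|P_VM\|\le j\tau\le p\tau$. Since $\|\delta_{j+1}\|\le C\|d\|_{[0,a]}$ and $pC+1\le2pC$, the bound (19) follows. ∎

The main result now follows.

**Theorem 4.** *For all $p\ge2$, $n\ge1$, $1\le s\le p$, and $\gamma\in(0,1)$, and every $Q\subseteq\{1,\dots,p\}$ containing $p$, the least order of a drift-free estimator of the form (3) that is alert in each dimension in $Q$ is*
$$m^\ast=\sum_{q\in Q}\min\{q,2s\}.$$
*For $Q=\{1,\dots,p\}$, this is $p(p+1)/2$ if $2s\ge p$, and $s(2p-2s+1)$ otherwise.*

*Proof.* Necessity is Theorem 2. For sufficiency, use (15) when $q\le2s$ and (17) when $q>2s$. A $(V,T)$-run $(a,k]$ contains $\lfloor(k-a)/T\rfloor$ disjoint intervals that excite $V$, so (19) implies (5) for every $T$. ∎

**Remark 3.** Every estimator in Theorem 4 has $C\ge1/\gamma$. To see this, fix $\gamma'\in(\gamma,1)$, take a periodic regressor of norm $\gamma'$ that excites $\mathbb R^p$, and let $y_0=0$ and $y_k=Y_kv$ for a coordinate unit vector $v$. Then (5) gives $\hat\theta_k\to v$, while (4) with $\theta=0$ gives $\|\hat\theta_k\|\le C\gamma'$. A positive excitation level is therefore necessary. Moreover, when all registers use (15), the gain in Theorem 3 is optimal up to the factor $2\sqrt{m\Lambda}$.

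### D. Known Excitation Window

The quadratic order in Theorem 4 is the cost of not knowing the window.

**Theorem 5.** *Let $s=p$, fix $T\ge T_0$, and suppose that $J\ge2$. The least order of a drift-free estimator of the form (3) that is alert with this one window in each dimension in $Q$ is $p+q_{J-1}$. For $Q=\{1,\dots,p\}$, this is $2p-1$.*

*Proof.* Write $q=q_{J-1}$. For necessity, apply Section IV to the set $\{q,p\}$. Alertness is used only for $j=1$ in Lemma 3. There $L_0=0$, so any window $T\ge T_0$ can be used.

For sufficiency, let $\vartheta$ be the output of the $p$-register of Lemma 4, with constant $c$. In addition, maintain $A\in\mathbb R^{q\times p}$ and $b\in\mathbb R^q$, initially zero. At every $k\ge1$, append all of $(Y_k,y_k)$ to form $(\bar A,\bar b)$, and set $(A,b)\leftarrow\frac12\Omega(\bar A,\bar b)$, with $\Omega$ as in (15). Let $P$ project onto the right singular vectors of $A$ with singular values at least $\nu=2^{-T-1}\gamma$, and set $\hat\theta_k=\vartheta+(AP)^+(b-A\vartheta)$. With $r=b-A\theta$,
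$$\hat\theta_k-\theta=(I-P)(\vartheta-\theta)+(AP)^+r.\tag{21}$$
Put $\ell=k-a$. As in Lemma 5, $\|r\|\le\|d\|_{[0,k]}$ and $\|r\|\le2^{-\ell}\|d\|_{[0,a]}+\|d\|_{(a,k]}$. Together with (11) and (12), this proves (4) with $C=c+1/\nu$, and (5) for $V=\mathbb R^p$.

Now let $(a,k]$ be a $(V,T)$-run with $\dim V\le q$. Since $\|A\|\le1$ at all times, $\|A_k(I-P_V)\|\le2^{-\ell}$ and $\sigma_{q+1}(\bar A_k)\le2^{1-\ell}$. For a unit vector $v\in V$, it follows that $\|A_kv\|\ge\frac12\|\bar A_kv\|-2^{-\ell}$. If $\ell\ge T$, iterate this inequality from an index $j\in(k-T,k]$ with $\|Y_jv\|\ge\gamma$ to obtain $\|A_kv\|\ge2\nu-T2^{-\ell}$.

Once $T2^{-\ell}<\nu$, the projector $P$ therefore has rank $\dim V$. Since $P=(AP)^+A$,
$$\|P_V(I-P)\|=\|P(I-P_V)\|\le2^{-\ell}/\nu<1,$$
and (21) gives (5). For the finitely many smaller values of $\ell$, use (4) and take $\beta_T(\ell)\geq C$. ∎

## VI. Stability Analysis

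Theorem 3 holds for every regressor sequence, so it also applies when the regressor is generated by feedback. Let $x_d$ be a continuously differentiable reference and let $e=x-x_d$. Select $K=K^\top\succ0$ and write $\underline k=\lambda_{\min}(K)$.

**Assumption 3.** The parameter satisfies $\|\theta\|\le r_\theta$ for a known $r_\theta$. For some $r_e>\|e(0)\|$, the closed ball of radius $r_e$ about $x_d(t)$ lies in $\mathbb X$ for all $t$, and $\underline k\,r_e>2\overline\Phi r_\theta+\bar\epsilon$.

Set $\hat\theta(t)=0$ for $t<t_0$ and $\hat\theta(t)=\hat\theta_k$ on $[t_k,t_{k+1})$, with $\hat\theta_k$ given by (18). Let $\tilde\theta=\theta-\hat\theta$, and apply the controller
$$u=g^+(x)\big(\dot x_d-\operatorname{sat}(\Phi(x)\hat\theta)-Ke\big),\tag{22}$$
where $\operatorname{sat}$ is the Euclidean projection onto the closed ball of radius $\overline\Phi r_\theta$ about the origin.

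**Theorem 6.** *Under Assumptions 1–3, the solution of (1) and (22) is forward complete and satisfies $\|e(t)\|<r_e$. With no excitation condition after $t_0$,*
$$\sup_{t\ge t_0}\|\tilde\theta(t)\|\le\frac{C\bar\epsilon}{\alpha\overline\Phi},\qquad\limsup_{t\to\infty}\|e(t)\|\le\Big(1+\frac C\alpha\Big)\frac{\bar\epsilon}{\underline k}.\tag{23}$$
*Suppose instead that the parameter switches finitely often among vectors in $\Sigma_s$ of norm at most $r_\theta$, and equals $\theta$ after $t_a$. The solution is again forward complete, with $\|e(t)\|<r_e$. If the rows of $Y_k$ lie in $V$ for $k>a$, $\dim V\in Q$, and infinitely many disjoint intervals excite $V$, then*
$$\limsup_{t\to\infty}\|P_V\tilde\theta(t)\|\le C\bar\epsilon/\overline\Phi.$$

*Proof.* On each sampling interval, the closed-loop vector field is continuous in $t$ and locally Lipschitz in $x$. While $\|e\|\le r_e$, we have $\dot e=-Ke+\Delta$. Since $\operatorname{sat}$ is nonexpansive and fixes $\Phi(x)\theta$,
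$$\|\Delta\|\le\overline\Phi\min\{2r_\theta,\|\tilde\theta\|\}+\bar\epsilon.$$
Consequently, $\|e(t)\|\le\max\{\|e(0)\|,(2\overline\Phi r_\theta+\bar\epsilon)/\underline k\}<r_e$ up to any first time at which $\|e\|=r_e$. No such time exists. Hence $x$ remains in $\mathbb X$ and the solution is forward complete, with or without switches.

For a constant parameter, $\|d\|_{[0,k]}\le\bar\epsilon/(\alpha\overline\Phi)$, and (4) gives the first bound in (23). The second follows from the bound on $\Delta$ and variation of constants.

With switches, the sequence $d=y-Y\theta$ satisfies $\|d\|_{[0,a]}\le(2r_\theta+\bar\epsilon/\overline\Phi)/\alpha$ and $\|d\|_{(a,k]}\le\bar\epsilon/\overline\Phi$. Let $k\to\infty$ in (19). ∎

The estimator does not use $\bar\epsilon$, and both bounds in (23) vanish with it. If the nonzero entries of a constant $\theta$ exceed twice the first bound in magnitude, thresholding $\hat\theta$ at that bound recovers the support of $\theta$ for all $t\ge t_0$.

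## VII. Conclusion

A bounded, positive definite MR does not prevent drift when the excited subspace moves. For estimators whose memory is linear in the measurements, freedom from drift and alertness in all dimensions and for all windows require exactly $\sum_{q=1}^p\min\{q,2s\}$ measurement-dependent states. A bank of registers attains this number and yields closed-loop bounds under FE alone.

The results have several limitations. The order excludes storage that depends only on the regressor, and the lower bounds concern worst-case regression signals rather than a particular plant. They do not cover nonsmooth measurement-driven dynamics, such as dead zones or sliding modes. The sparse registers have a combinatorial readout and a very large gain bound, whereas the rank-truncated registers need only singular value decompositions. It remains open whether Lipschitz nonsmooth estimators can use fewer states, and whether order close to $sp$ is attainable with polynomial gain and a convex readout.
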